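\documentclass[journal]{IEEEtran}
\usepackage[nospace]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Lb}{\bar{\mathcal{L}}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{An Elementary Convergence Proof of Smoothing ADMM for Quantile
Regression with Non-Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits SIAD, the smoothing alternating direction method of
multipliers (ADMM) that Mirzaeifard, Venkategowda, Gogineni, and Werner
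designed for quantile regression with the minimax concave penalty (MCP) or
the smoothly clipped absolute deviation (SCAD) penalty. Their main result
states that a sub-gradient of the augmented Lagrangian decays as
$o(k^{-1/4})$ and that the iterates converge to a Karush--Kuhn--Tucker (KKT)
point. We prove both statements from three elementary lemmas. The key
observation is that, on each of its finitely many pieces, the smoothed
objective is a sum of scalar quadratics in coordinates that do not depend on
the smoothing parameter. Completing squares then reduces the analysis to a
scalar recursion. The argument uses no Kurdyka--{\L}ojasiewicz theory and
does not assume bounded iterates. It also gives the stronger rate
$O(k^{-3/4})$ for the last iterate.
\end{abstract}

\section{Introduction}

Quantile regression models a chosen quantile of a response instead of its
mean, which is useful when the noise is heavy-tailed or heteroscedastic
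\cite{koenker}. When only a few predictors matter, it is combined with a
sparse penalty. MCP \cite{zhang} and SCAD \cite{fan} are common choices
because they leave large coefficients unshrunk. The resulting objective is
neither smooth nor convex, and its level sets can be unbounded.

Earlier solvers replace the penalty by a sequence of convex surrogates and run
an inner loop for each of them \cite{peng,gu}. ADMM avoids the inner loop, but
its standard non-convex analysis controls the multiplier through a term with a
Lipschitz gradient \cite{hong,wang}, and this problem has no such term. The
SIAD algorithm of Mirzaeifard \emph{et al.} \cite{siad} creates one by
smoothing the loss at scale $k^{-1/2}$ in iteration $k$, while the penalty
parameter grows as $k^{1/2}$.

The convergence result for SIAD consists of Theorems~1--3 of \cite{siad} (we
refer to the arXiv version throughout). They assert that the squared steps are
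$o(k^{-3/2})$, that a sub-gradient of the augmented Lagrangian is
$o(k^{-1/4})$, and that the algorithm converges to a KKT point. The proof
passes through eight lemmas and leaves two steps open. First, the rates are
obtained by treating the terms of a convergent non-negative series as
$o(1/k)$. Without monotonicity this can fail, as it does for terms equal to
$1/k$ at perfect squares and to zero elsewhere. Second, the final argument
concerns a convergent subsequence, and does not show that the whole sequence
converges. A proof at full strength has to supply both steps.

Related work on vanishing smoothing does not supply them. B\"ohm and Wright
\cite{bohm} and Yuan \cite{yuan} bound the number of iterations needed to find
an approximately stationary point. Bian and Chen \cite{bian} prove
whole-sequence convergence for a different method, with adaptive smoothing and
a capped-$l_1$ penalty, and Tao \cite{taoA} shows that such convergence can
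fail for variable smoothing in general. The closest general results extend the
Kurdyka--{\L}ojasiewicz (KL) method \cite{attouch}. Tao \cite{taoB} treats a
full-splitting method on a compact set, with smoothing of order $k^{-r}$ for
$1/2<r\le1$. The framework of Xu, Li, and Pong \cite[Theorem~3.1]{xu} assumes
bounded iterates, and its exponent condition fails when the step size and the
smoothing error are both of order $k^{-1/2}$, as they are in SIAD.

This work takes a direct route. We compare the augmented Lagrangian with the
critical values of the smoothed problem, which move with the smoothing
parameter and can be written down explicitly. Our contributions are the
following.
\begin{itemize}
\item We replace the eight lemmas and the sub-gradient computation of
\cite{siad} by one lemma, stated in terms of a single residual.
\item We settle the two open steps with two further lemmas, one on quadratic
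forms and one on real sequences. No external convergence theorem is used.
\item We recover Theorems~1--3 of \cite{siad} with better rates and a wider
parameter range. The primal steps turn out to be summable, so that primal
convergence needs no separate argument.
\end{itemize}

Several ingredients are borrowed. The descent computation is the usual one for
non-convex ADMM \cite{hong,wang}, as adapted to smoothing in \cite{siad}. Li
and Pong \cite{lipong} split MCP and SCAD into quadratic pieces to obtain the
KL exponent $1/2$ for a fixed objective. Tracking a sign pattern as the
smoothing parameter vanishes goes back to finite smoothing algorithms
\cite{madsen,cchen}. Our last lemma combines a no-crossing argument, of a kind
familiar from stochastic approximation \cite{davis}, with a recursion of
Chung's type \cite{chung}. Everything we need from these ideas is proved here.

Section~\ref{sec:pre} describes the problem and its smoothing, and
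Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:proof} contains
the proof, and Section~\ref{sec:con} concludes. For numerical experiments, see
\cite{siad}.

\noindent\textit{\textbf{Mathematical Notations}}:
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and
$\mathbf{1}$ is the all-ones vector. We write $\X_{:,p}$ for column $p$ of
$\X$ and $\z_I$ for the entries of $\z$ indexed by $I$. The entries of $\w$
before and after position $p$ are $\w_{<p}$ and $\w_{>p}$. We put
$t_+=\max\{t,0\}$, and $\Delta$ is the backward difference, as in
$\Delta\w^k=\w^k-\w^{k-1}$.

\section{Preliminaries}\label{sec:pre}

\subsection{Sparse Quantile Regression Framework}

Let $\y\in\mathbb{R}^n$, $\X\in\mathbb{R}^{n\times P}$, and $\tau\in(0,1)$.
The problem is
\begin{equation}\label{eq:prob}
\min_{\w,\z}\ \rho_\tau(\z)+R(\w)\quad\text{subject to}\quad\z+\X\w=\y,
\end{equation}
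where $\rho_\tau(\z)=\frac12\|\z\|_1+(\tau-\frac12)\mathbf{1}^\T\z\ge0$ is the
check loss and $R(\w)=n\sum_{p}g(w_p)$. The penalty $g$ is even and continuous
with $g(0)=0$. Given $\lambda>0$, its derivative at $t>0$ is
\[
g'(t)=\begin{cases}
(\lambda-t/\gamma)_+, & \text{MCP, }\gamma\ge1,\\[1mm]
\min\big\{\lambda,\frac{(\gamma\lambda-t)_+}{\gamma-1}\big\}, &
\text{SCAD, }\gamma\ge2.
\end{cases}
\]
Thus $\partial g(t)=\{g'(t)\}$ for $t\ne0$ and
$\partial g(0)=[-\lambda,\lambda]$, and $\partial R$ has a closed graph. Both
penalties have the following properties.
\begin{enumerate}
\item[(P1)] $g\ge0$, and $g(t)+t^2/2$ is convex.
\item[(P2)] $g$ is continuously differentiable on $\mathbb{R}\setminus\{0\}$.
This set splits into finitely many intervals of positive length, on each of
which $g$ is a concave polynomial of degree at most two.
\end{enumerate}
As in \cite{siad}, whose updates divide by $\|\X_{:,p}\|^2$, we assume that
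$m:=\min_p\|\X_{:,p}\|^2>0$. No rank condition is imposed.

\subsection{Smoothing Approximation}

For $\mu>0$, let $f(t,\mu)=|t|$ if $|t|\ge\mu$, and
$f(t,\mu)=\frac{t^2}{2\mu}+\frac\mu2$ otherwise \cite{xchen}. The smoothed
loss and the smoothed objective are
\begin{align*}
h(\z,\mu)&=\tfrac12\textstyle\sum_{i}f(z_i,\mu)
+(\tau-\tfrac12)\mathbf{1}^\T\z,\\
F(\w,\mu)&=h(\y-\X\w,\mu)+R(\w).
\end{align*}
Both are non-negative, because $f(t,\mu)\ge|t|$. Let $\s(\z,\mu)$ be the
vector $\z/\mu$ with each entry clipped to $[-1,1]$. The derivatives of $h$ in
$\z$ and in $\mu$ are
\begin{equation}\label{eq:der}
\nabla h=\tfrac12\s+(\tau-\tfrac12)\mathbf{1},\qquad
\partial_\mu h=\tfrac14\big(n-\|\s\|^2\big).
\end{equation}
In particular, $h(\cdot,\mu)$ is convex with a $\frac1{2\mu}$-Lipschitz
gradient. For $\mu\le\mu'$ we have
\begin{equation}\label{eq:clip}
\|\s(\z,\mu)-\s(\z',\mu')\|\le\frac{\|\z-\z'\|}{\mu}
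+\sqrt n\Big(1-\frac{\mu}{\mu'}\Big).
\end{equation}
Indeed, clipping is $1$-Lipschitz, and the clipped values of $t/\mu$ and
$t/\mu'$ are farthest apart at $|t|=\mu$.

\section{Smoothing ADMM for Sparse-Penalized Quantile Regression}
\label{sec:alg}

With $\rr=\z+\X\w-\y$, the smoothed augmented Lagrangian of \eqref{eq:prob} is
\begin{equation}\label{eq:lag}
\Lb_{\sigma,\mu}(\w,\z,\bPsi)=h(\z,\mu)+R(\w)+\bPsi^\T\rr
+\frac\sigma2\|\rr\|^2.
\end{equation}
SIAD minimizes it over each coordinate of $\w$ in turn, then over $\z$, and
then updates the multiplier, as shown in Algorithm~\ref{alg}. Each subproblem
is continuous and coercive, so it has a minimizer. We will not need the closed
forms of these minimizers.

\begin{algorithm}[t]
\caption{SIAD \cite{siad}}\label{alg}
Choose any $\w^0$, $\z^0$, $\bPsi^0$\;
\For{$k=1,2,\ldots$}{
Write $\Lb_k=\Lb_{\sigma_k,\mu_k}$\;
\For{$p=1,\ldots,P$}{
$w_p^k\in\argmin_t\Lb_k(\w_{<p}^k,t,\w_{>p}^{k-1},\z^{k-1},\bPsi^{k-1})$\;
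}
$\z^k=\argmin_{\z}\Lb_k(\w^k,\z,\bPsi^{k-1})$\;
$\rr^k=\z^k+\X\w^k-\y$\;
$\bPsi^k=\bPsi^{k-1}+\sigma_k\rr^k$\;
}
\end{algorithm}

The parameters $\sigma_k,\mu_k>0$ are arbitrary up to some iteration, after
which
\begin{equation}\label{eq:sched}
\sigma_k=c\sqrt k,\qquad\mu_k=\beta/\sigma_k,\qquad c>0,\quad\beta>1.
\end{equation}
This includes the range $\beta\ge\sqrt3$ of the theorems in \cite{siad}. Note
that $\mu_k$ is of order $k^{-1/2}$ and that $0<-\Delta\mu_k=O(\mu_k^3)$.

\section{Convergence Proof}\label{sec:proof}

Fix a run of Algorithm~\ref{alg} under \eqref{eq:sched}. All estimates below
are for sufficiently large $k$. The constant $C$, which may change from line
to line, and the constants in $O(\cdot)$ may depend on the run but not on $k$.
Put $\s^k=\s(\z^k,\mu_k)$, and define an energy and a residual by
\begin{align*}
E_k&=\Lb_{\sigma_{k+1},\mu_k}(\w^k,\z^k,\bPsi^k),\\
\delta_k&=\big(\|\Delta\w^k\|+\|\Delta\z^k\|\big)/\mu_k+\mu_k^2.
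\end{align*}
Using $\sigma_{k+1}$ in $E_k$ lets us account for the multiplier update and
the growth of $\sigma_k$ in one term. Our goal is the bound
$\delta_k=O(k^{-3/4})$. The first lemma contains all that we need to know
about the algorithm.

\begin{lemma}[One-Step Estimates]\label{lem:step}
The following hold.
\begin{enumerate}
\item[(a)] $\bPsi^k=-\nabla h(\z^k,\mu_k)$ and
$\Delta\bPsi^k=\sigma_k\rr^k=O(\delta_k)$. Moreover,
$\bxi^k+\X^\T\bPsi^k=O(\delta_k)$ for some $\bxi^k\in\partial R(\w^k)$.
\item[(b)] There are $\alpha>0$ and $\theta_k\in[0,n/4]$ such that
$\theta_k=\frac14(n-\|\s^k\|^2)+O(\delta_k)$ and
\begin{equation}\label{eq:descent}
\Delta E_k\le\theta_k\Delta\mu_k-\alpha\mu_k\delta_k^2+C\mu_k^5.
\end{equation}
\item[(c)] $0\le E_k-F(\w^k,\mu_k)\le C\delta_k^2$, and $E_k$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity is the optimality condition of the $\z$-update. By
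\eqref{eq:der} it gives $\sigma_k\rr^k=\Delta\bPsi^k=-\frac12\Delta\s^k$.
Hence \eqref{eq:clip} yields
\begin{equation}\label{eq:res}
\|\rr^k\|\le\frac{\|\Delta\z^k\|}{2\beta}+C\mu_k^3=O(\mu_k\delta_k).
\end{equation}
The optimality condition of the $w_p$-update provides
$\xi_p^k\in n\,\partial g(w_p^k)$ with
\[
\xi_p^k+\X_{:,p}^\T\bPsi^k
=\sigma_k\X_{:,p}^\T\Big(\Delta\z^k+\sum_{j>p}\X_{:,j}\Delta w_j^k\Big),
\]
and the right side is $O(\delta_k)$.

(b) We pass from $E_{k-1}$ to $E_k$ by updating $\mu$, $\w$, $\z$, $\bPsi$,
and $\sigma$, in this order. By the mean value theorem, the first update adds
$\theta_k\Delta\mu_k$, where $\theta_k=\partial_\mu h(\z^{k-1},\mu')$ for some
$\mu'\in[\mu_k,\mu_{k-1}]$. The claims on $\theta_k$ follow from
\eqref{eq:der} and \eqref{eq:clip}. Each $w_p$-subproblem is
$(m\sigma_k-n)$-strongly convex by (P1), and the $\z$-subproblem is
$\sigma_k$-strongly convex. The last two updates add $\sigma_k\|\rr^k\|^2$ and
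$\frac12(\sigma_{k+1}-\sigma_k)\|\rr^k\|^2$. Therefore
\begin{multline*}
\Delta E_k\le\theta_k\Delta\mu_k-\frac{m\sigma_k-n}{2}\|\Delta\w^k\|^2\\
-\frac{\sigma_k}{2}\|\Delta\z^k\|^2+\sigma_{k+1}\|\rr^k\|^2.
\end{multline*}
By \eqref{eq:res}, the last term is at most
$\frac{\sigma_{k+1}}{2\beta^2}\|\Delta\z^k\|^2+C\mu_k^5$. Since $\beta>1$ and
$\sigma_{k+1}/\sigma_k\to1$, this gives \eqref{eq:descent}.

(c) By (a), $E_k-F(\w^k,\mu_k)$ equals $\frac12\sigma_{k+1}\|\rr^k\|^2$ minus
\[
h(\z^k-\rr^k,\mu_k)-h(\z^k,\mu_k)+\nabla h(\z^k,\mu_k)^\T\rr^k.
\]
This Taylor remainder lies between $0$ and
$\frac{\sigma_k}{4\beta}\|\rr^k\|^2$. Together with \eqref{eq:res}, this
proves the two inequalities, and so $E_k\ge0$. Finally, \eqref{eq:descent}
gives $\Delta E_k\le C\mu_k^5$, which is summable, so $E_k$ is bounded above.
\end{proof}

The next lemma uses the structure of the problem. It shows that when the
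residual is small, $E_k$ is close to one of finitely many curves $v(\mu)$, and
$\theta_k$ is close to the slope of that curve.

\begin{lemma}[Error Bound Property]\label{lem:curve}
There are finitely many pairs of functions $(v,\bar\s)$, analytic near
$\mu=0$, such that for each large $k$ one of the pairs satisfies
\begin{gather}
|E_k-v(\mu_k)|\le C\delta_k^2,\qquad
|\theta_k-v'(\mu_k)|\le C\delta_k,\label{eq:eb}\\
\|\s^k-\bar\s(\mu_k)\|\le C\delta_k.\label{eq:ebs}
\end{gather}
\end{lemma}

\begin{proof}
Let $\hat\s^k=\s(\y-\X\w^k,\mu_k)$. By \eqref{eq:clip} and \eqref{eq:res},
$\hat\s^k-\s^k=O(\delta_k)$, so Lemma~\ref{lem:step}(a) gives
\begin{equation}\label{eq:grad}
\bxi^k-\X^\T\nabla h(\y-\X\w^k,\mu_k)=O(\delta_k).
\end{equation}
The \emph{pattern} of $k$ records which entries of $\w^k$ vanish, which
interval of (P2) contains each other entry, the set
$I=\{i:|\hat s_i^k|<1\}$, and the signs $\hat s_i^k=\pm1$ for $i\notin I$.
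There are finitely many patterns, so it suffices to find one pair for each
pattern that occurs infinitely often. Fix such a pattern, and let $k$ range
over its occurrences.

Let $W$ be the subspace of vectors that vanish wherever $\w^k$ does. Using the
branches of $f$ and $g$ selected by the pattern, we have
$F(\w^k,\mu_k)=\phi(\w^k,\mu_k)$, where
\[
\phi(\w,\mu)=Q(\w)+\frac{\|(\y-\X\w)_I\|^2}{4\mu}+\frac{|I|\mu}{4}
\]
and $Q$ is a concave polynomial of degree at most two. We regard this formula
as defined on all of $W$. The gradient of $\phi(\cdot,\mu_k)$ at $\w^k$ is the
projection of the left side of \eqref{eq:grad} onto $W$, so it is
$O(\delta_k)$.

Since $(\y-\X\w^k)_I\to\mathbf{0}$ and affine subspaces are closed, some
$\w^\circ\in W$ has $(\y-\X\w^\circ)_I=\mathbf{0}$. Next, any two positive
semidefinite forms are diagonal in a common basis. Indeed, the kernel of their
sum lies in the kernel of each, and on a complement the sum is an inner
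product, for which we use the spectral theorem. We apply this on $W$ to
$\|(\X\w)_I\|^2$ and the quadratic part of $-Q$. In the resulting basis
$\{\q_j\}$, with $\w=\w^\circ+\sum_jt_j\q_j$,
\begin{equation}\label{eq:diag}
\phi=Q(\w^\circ)+\frac{|I|\mu}{4}
+\sum_j\Big(\frac{\kappa_j(\mu)}{2}t_j^2+l_jt_j\Big).
\end{equation}
Here $\kappa_j(\mu)=a_j/\mu-b_j$, with constants
$a_j=\frac12\|(\X\q_j)_I\|^2$, $b_j$, and $l_j$. If $t_j^k$ are the
coordinates of $\w^k$, the gradient bound reads
\begin{equation}\label{eq:coord}
\varepsilon_j^k:=\kappa_j(\mu_k)t_j^k+l_j=O(\delta_k).
\end{equation}

Suppose first that $a_j=b_j=0\ne l_j$ for some $j$. Then \eqref{eq:coord}
keeps $\delta_k$ away from zero. Since $E_k$, $\theta_k$, and $\s^k$ are
bounded, the pair $(0,\mathbf{0})$ works.

Otherwise, the coordinates with $a_j=b_j=0$ affect neither $\phi$ nor
$(\X\w)_I$, and we omit them from all sums. For the remaining ones,
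$1/\kappa_j(\mu)$ is analytic at $\mu=0$. The point
$\bar\w(\mu)=\w^\circ-\sum_jl_j\q_j/\kappa_j(\mu)$ is critical for
$\phi(\cdot,\mu)$, whether or not it has the given pattern. Define
\begin{align*}
v(\mu)&=\phi(\bar\w(\mu),\mu)
=Q(\w^\circ)+\frac{|I|\mu}{4}-\sum_j\frac{l_j^2}{2\kappa_j(\mu)},\\
\bar\s_I(\mu)&=\frac{(\y-\X\bar\w(\mu))_I}{\mu}
=\sum_{j:\,a_j>0}\frac{l_j(\X\q_j)_I}{a_j-b_j\mu},
\end{align*}
and let $\bar s_i$ be the recorded sign for $i\notin I$. Both functions are
analytic at zero. Completing squares in \eqref{eq:diag} and using
\eqref{eq:coord}, we get
\begin{align*}
F(\w^k,\mu_k)-v(\mu_k)
&=\sum_j\frac{(\varepsilon_j^k)^2}{2\kappa_j(\mu_k)}=O(\delta_k^2),\\
\bar\s_I(\mu_k)-\hat\s_I^k
&=\sum_{j:\,a_j>0}\frac{\varepsilon_j^k(\X\q_j)_I}{a_j-b_j\mu_k}
=O(\delta_k).
\end{align*}
With Lemma~\ref{lem:step}(c) and $\hat\s^k-\s^k=O(\delta_k)$, these prove the
first bound in \eqref{eq:eb} and \eqref{eq:ebs}. Since $\bar\w(\mu)$ is
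critical, the chain rule gives
\[
v'(\mu)=(\partial_\mu\phi)(\bar\w(\mu),\mu)
=\tfrac14\big(n-\|\bar\s(\mu)\|^2\big).
\]
The second bound in \eqref{eq:eb} now follows from \eqref{eq:ebs} and
Lemma~\ref{lem:step}(b), because $\s^k$ and $\bar\s(\mu_k)$ are bounded.
\end{proof}

The curve in Lemma~\ref{lem:curve} may change with $k$. However, $E_k$ cannot
climb across the midline between two curves, so the nearest curve is
eventually fixed. This leaves a scalar recursion.

\begin{lemma}[Residual Decay]\label{lem:rate}
$\delta_k=O(k^{-3/4})$.
\end{lemma}

\begin{proof}
Replace each $v$ by its Taylor polynomial of degree three at zero. Since
$\delta_k\ge\mu_k^2$, this preserves \eqref{eq:eb}. Let $\mathcal V$ be the
finite set of these polynomials, and let $v_k\in\mathcal V$ satisfy
\eqref{eq:eb} at iteration $k$.

Fix any polynomial $u$ and put $e_k=E_k-u(\mu_k)$. By \eqref{eq:eb},
\begin{equation}\label{eq:gap}
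|(v_k-u)(\mu_k)|\le|e_k|+C\delta_k^2.
\end{equation}
Every polynomial $\pi$ satisfies $\mu|\pi'(\mu)|\le C|\pi(\mu)|$ for small
$\mu>0$, as its lowest-order term shows. We apply this to the finitely many
polynomials $v_k-u$. With \eqref{eq:eb} and \eqref{eq:gap}, it gives
\[
|\theta_k-u'(\mu_k)|\le C\delta_k+C(|e_k|+\delta_k^2)/\mu_k.
\]
Now subtract $u(\mu_k)-u(\mu_{k-1})=u'(\mu_k)\Delta\mu_k+O(\mu_k^6)$ from
\eqref{eq:descent}. Since $\Delta\mu_k=O(\mu_k^3)$, we obtain
\begin{align}
\Delta e_k&\le-\alpha\mu_k\delta_k^2
+C\big(\mu_k^3\delta_k+\mu_k^2\delta_k^2+\mu_k^2|e_k|+\mu_k^5\big)\notag\\
&\le-\tfrac\alpha2\mu_k\delta_k^2+C\mu_k^2\big(|e_k|+\mu_k^3\big).
\label{eq:master}
\end{align}
The last line uses $\mu_k\to0$ and
$C\mu_k^3\delta_k\le\frac\alpha4\mu_k\delta_k^2+\frac{C^2}{\alpha}\mu_k^5$.
We use \eqref{eq:master} twice.

\emph{Step 1: The nearest curve is eventually fixed.}
The members of $\mathcal V$ are strictly ordered, in the same way for all
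small $\mu>0$. Let $u$ be the average of two consecutive members. Each $v_k-u$
is then a non-zero polynomial of degree at most three, so \eqref{eq:gap} gives
$\mu_k^3\le C(|e_k|+\delta_k^2)$. Inserting this into \eqref{eq:master} yields
\[
\Delta e_k\le C\mu_k^2|e_k|\le\tfrac12|e_k|,
\]
which rules out $e_{k-1}\le0<e_k$. Hence either $e_k\le0$ for all large $k$,
or $e_k>0$ for all large $k$. This holds for each of the finitely many
averages. Consequently, there is one $v\in\mathcal V$ whose value at $\mu_k$
is nearest to $E_k$ for all large $k$.

\emph{Step 2: The distance to that curve is $O(\mu_k^4)$.}
Take $u=v$. Then $|e_k|\le|E_k-v_k(\mu_k)|\le C\delta_k^2$, so
\eqref{eq:master} gives constants $\eta,M>0$ with
\begin{equation}\label{eq:rec}
\Delta e_k\le-\tfrac\alpha4\mu_k\delta_k^2+C\mu_k^5
\le\eta\mu_k\big(M\mu_k^4-|e_k|\big).
\end{equation}
For the upper bound, choose $k_0$ such that for $k>k_0$ we have both
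\eqref{eq:rec} and $\mu_{k-1}^4\le(1+\frac\eta2\mu_k)\mu_k^4$. Choose
$M'\ge2M$ with $e_{k_0}\le M'\mu_{k_0}^4$. If $k>k_0$ and
$e_{k-1}\le M'\mu_{k-1}^4$, then
\[
(1+\eta\mu_k)e_k\le e_{k-1}+\eta M\mu_k^5\le(1+\eta\mu_k)M'\mu_k^4.
\]
By induction, $e_k\le M'\mu_k^4$ for all $k\ge k_0$.

For the lower bound, put $\tilde e_k=e_k+M\mu_k^4$. By \eqref{eq:rec},
$\Delta\tilde e_k\le\Delta e_k\le\eta\mu_k\tilde e_k$, and so
\[
\tilde e_k\ge\tilde e_N\prod_{i=k+1}^{N}(1-\eta\mu_i)\qquad(N>k).
\]
The right side tends to zero as $N\to\infty$, because $\tilde e_N$ is bounded
and $\sum_i\mu_i=\infty$. Thus $e_k\ge-M\mu_k^4$.

We have shown that $e_k=O(\mu_k^4)$. The first inequality in \eqref{eq:rec}
now gives $\mu_k\delta_k^2=O(\mu_k^4)$, that is, $\delta_k=O(k^{-3/4})$.
\end{proof}

The three theorems of \cite{siad} follow quickly. We state them in their
original order, and the $o(\cdot)$ bounds are the ones asserted there.

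\begin{theorem}[Step and Feasibility Rates]\label{thm:step}
Under \eqref{eq:sched}, the iterates of Algorithm~\ref{alg} satisfy
\begin{align*}
\|\Delta\w^k\|^2+\|\Delta\z^k\|^2&=O(k^{-5/2})=o(k^{-3/2}),\\
\sigma_k\|\z^k+\X\w^k-\y\|^2&=O(k^{-2})=o(k^{-1}).
\end{align*}
\end{theorem}

\begin{proof}
The first quantity is at most $\mu_k^2\delta_k^2$, and the second is
$O(\mu_k\delta_k^2)$ by \eqref{eq:res}. Apply Lemma~\ref{lem:rate}.
\end{proof}

\begin{theorem}[Sub-gradient Bound]\label{thm:sub}
Under \eqref{eq:sched}, there are sub-gradients
$\mathbf{d}^k\in\partial\Lb_{\sigma_k,\mu_k}(\w^k,\z^k,\bPsi^k)$ with
\[
\|\mathbf{d}^k\|=O(k^{-3/4})=o(k^{-1/4}).
\]
\end{theorem}

\begin{proof}
We take the same vector as \cite{siad}, which in our notation is
\[
\mathbf{d}^k=\big(\bxi^k+\X^\T\bPsi^k+\sigma_k\X^\T\rr^k,\
\sigma_k\rr^k,\ \rr^k\big).
\]
By Lemma~\ref{lem:step}(a), it is a sub-gradient of \eqref{eq:lag} and has
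norm $O(\delta_k)$. Apply Lemma~\ref{lem:rate}.
\end{proof}

\begin{theorem}[Global Convergence]\label{thm:conv}
Under \eqref{eq:sched}, and from any starting point, the whole sequence
$(\w^k,\z^k,\bPsi^k)$ converges to a point $(\w^*,\z^*,\bPsi^*)$ that
satisfies the KKT conditions of \eqref{eq:prob}:
\begin{gather*}
-\X^\T\bPsi^*\in\partial R(\w^*),\qquad
-\bPsi^*\in\partial\rho_\tau(\z^*),\\
\z^*+\X\w^*=\y.
\end{gather*}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:step}, the steps of $\w^k$ and $\z^k$ are $O(k^{-5/4})$.
They are summable, so both sequences converge. Their limits are feasible
because $\rr^k\to\mathbf{0}$.

By \eqref{eq:ebs} and Lemma~\ref{lem:rate}, the distance from $\s^k$ to the
finite set of vectors $\bar\s(0)$ tends to zero. Since also
$\Delta\s^k=-2\Delta\bPsi^k\to\mathbf{0}$, the sequence $\s^k$ converges to
one of these vectors, say $\s^*$. Hence $\bPsi^k$ converges, with
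$-\bPsi^*=\frac12\s^*+(\tau-\frac12)\mathbf{1}$.

We have $\s^*\in[-1,1]^n$, and $\mu_k\to0$ forces
$s_i^*=\operatorname{sign}(z_i^*)$ whenever $z_i^*\ne0$. This says that
$-\bPsi^*\in\partial\rho_\tau(\z^*)$. Finally, $\bxi^k\to-\X^\T\bPsi^*$ by
Lemma~\ref{lem:step}(a), and the closed graph of $\partial R$ gives the
remaining inclusion.
\end{proof}

\begin{remark}
The two inclusions are printed in \cite{siad} without minus signs, which
amounts to calling $-\bPsi^*$ the multiplier. The signs above are those that
match the Lagrangian \eqref{eq:lag}.
\end{remark}

\begin{remark}
Summing \eqref{eq:descent} already gives $\sum_k\mu_k\delta_k^2<\infty$, and
hence $\min_{k\le j\le2k}\delta_j=o(k^{-1/4})$. This best-iterate bound is
what the summation argument of \cite{siad} supports, and it needs only
Lemma~\ref{lem:step}. Lemmas~\ref{lem:curve} and~\ref{lem:rate} are what give
a rate at every iterate and convergence of the whole sequence.
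\end{remark}

\section{Conclusions}\label{sec:con}

We have proved the convergence theorems for SIAD from one descent estimate, one
simultaneous diagonalization, and one scalar recursion. For every $\beta>1$,
the primal and dual iterates converge to a KKT point, and the sub-gradient of
the augmented Lagrangian is $O(k^{-3/4})$ along the whole sequence. Like the
rates stated in \cite{siad}, ours are asymptotic. Their constants, and the
iteration from which they hold, depend on the problem and the starting point,
so they are not worst-case complexity bounds.

\end{document}
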